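\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Optimal dividends with a climate tipping point:\\ a short proof of the viscosity characterization\\ and of grid convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Albrecher, Azcue and Muler studied the dividend problem of an insurer whose claims arrive according to a shot-noise Cox process and whose risk characteristics change at an Erlang time with observable phases. We give a short and self-contained proof of their main result: the value function of each phase is a viscosity solution of its Hamilton-Jacobi-Bellman equation, it is the smallest non-negative supersolution, and it is the uniform limit of a grid scheme. The proof postpones dividends to equidistant dates and then works with a single inequality along the deterministic flow between jumps. For the convergence, the intensity step is taken small relative to the time step, and the grid is allowed to exhaust the state space. This last condition corrects the original statement: we show by an example that the explicit surplus level at which the original grid ends can be too low.
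\end{abstract}

\section{Introduction}

Natural catastrophes produce bursts of insurance claims, and a changing climate may make these bursts permanently more frequent or more costly. Albrecher, Azcue and Muler \cite{AAM24} described the first effect by a Cox process with shot-noise intensity and studied de Finetti's dividend problem \cite{defin} for it. In \cite{AAM25} they added the second effect as a tipping point, an Erlang time at which the parameters of the portfolio change. Every exponential phase of that time leads to the same auxiliary problem, with the value of the next phase as exit value. The main result of \cite{AAM25} (Propositions 3.1, 3.2 and 5.1) says that the value function $V$ of this problem is a viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, that it is the smallest supersolution in a certain class, and that a grid scheme approximates it uniformly.

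The only proof we know of is spread over these two papers and draws on \cite{AM14,AM21}. It uses regularity estimates for controlled processes, the dynamic programming principle at general stopping times, a change of variables formula for singular controls, estimates for mollified supersolutions, and two successive discretizations.

In this paper we give a proof that needs none of these. The observation behind it is that a postponed dividend can only delay ruin. Hence $V$ is the limit of discrete-time values, whose properties can be read off from the \emph{uncontrolled} process. It follows that $V$ is the smallest function with slope at least one in the surplus that cannot be increased by waiting for the next jump. We call such functions excessive. Every non-negative supersolution is excessive, and so is the lower limit of the grid values. These two facts give minimality and convergence, and the subsolution property follows from minimality. Our assumption on the exit value is weaker than that of \cite{AAM25}, and competing supersolutions need not be monotone in the intensity or satisfy a growth condition.

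One point of the original statement has to be changed. The surplus grid in \cite{AAM25} ends at an explicit level, above which paying dividends is asserted to be always optimal. That assertion is false in general, and so is uniform convergence with that cut-off (Proposition \ref{counter}). We therefore let the upper end of the surplus grid tend to infinity, as \cite{AAM25} does for the intensity grid.

The individual tools are known. Reaching the dividend problem through discrete ones goes back to Gerber \cite{Gerber}. The contraction for equidistant payment dates is the one used by Keppo, Reppen and Soner \cite{KRS} in a Brownian model, and Noba \cite{Noba} lets the gaps between payment dates shrink in a Markov additive model with capital injections. First-jump operators are standard for piecewise deterministic processes, see Davis \cite{Davis}. The subsolution argument is Ishii's version of Perron's method \cite{Ishii}; Bayraktar and S\^{\i}rbu \cite{BS} use a stochastic form of it to bypass dynamic programming. Relaxed limits of monotone schemes are taken from Barles and Souganidis \cite{BaSo}. The scheme itself, and the idea of identifying its limit through minimality, are due to Azcue and Muler \cite{AM21}. What we add is the way these tools are combined, and the counterexample.

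Section \ref{S2} sets up the auxiliary problem and identifies $V$ as the smallest excessive function. Section \ref{S3} deals with the HJB equation, Section \ref{S4} with large surplus and large intensity, and Section \ref{S5} with the scheme. Section \ref{S6} returns to the tipping point, and Section \ref{S7} closes with some comments. The proofs are collected in the Appendix.

\section{The auxiliary optimization problem}\label{S2}

Fix $p,q,d,\beta,\ul>0$ and $\xi\ge0$, and let $S=[0,\infty)\times[\ul,\infty)$, with interior $S^\circ$. Started at $z=(x,\lambda)\in S$, the uncontrolled state $Z_t=(X_t,\lambda_t)$ is
\[
X_t=x+pt-\sum_{\tau_j\le t}U_j,\qquad
\lambda_t=\lambda^c_t+\sum_{T_k\le t}Y_ke^{-d(t-T_k)},\qquad
\lambda_t^c=\ul+e^{-dt}(\lambda-\ul).
\]
The catastrophe times $T_k$ form a Poisson process of rate $\beta$. Given the intensity process $(\lambda_t)$, the claim times $\tau_j$ form a Poisson process with that intensity. The marks $U_j$ and $Y_k$ are positive and mutually independent, with distributions $F_U$ and $F_Y$ of finite mean; atoms are allowed. The switching time $\ot\sim\mathrm{Exp}(\xi)$ is independent of $Z$, with $\ot=\infty$ if $\xi=0$. In \cite{AAM25} the premium rate is $p=(1+\eta)\E(U_1)(\ul+\beta\E(Y_1)/d)$ with $\eta>0$, but its form plays no role here.

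An admissible strategy is a non-decreasing c\`adl\`ag process $L$ with $L_{0^-}=0$, adapted to $Z$, such that $X^L_t=X_t-L_t\ge0$ before the ruin time $\tau^L=\inf\{t:X_t-L_{t^-}<0\}$. Only a claim can cause ruin, and nothing is paid from $\tau^L$ on. We put
\[
J(L;z)=\E_z\Big(\int_{[0,\tau^L\wedge\ot)}e^{-qt}dL_t+I_{\{\ot<\tau^L\}}e^{-q\ot}g(X^L_{\ot},\lambda_{\ot})\Big),\qquad V(z)=\sup_LJ(L;z).
\]
We also write $x$ for the function $(x,\lambda)\mapsto x$. The following is assumed throughout; for $\xi=0$ we take $g=x$.

\medskip\noindent\textbf{Assumption (A):} The exit value $g:S\to[0,\infty)$ is uniformly continuous and non-increasing in $\lambda$, and $g-x$ is bounded and non-decreasing in $x$.

\medskip\noindent This is implied by Assumption (A1) of \cite{AAM25}. Set
\[
K=\max\{p/q,\ \sup_S(g-x)\},\qquad
\omega(h)=\frac{\E(U_1)+p+K}{q}\,h+\sup_{(x,\lambda)\in S}\big(g(x,\lambda)-g(x,\lambda+h)\big).
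\]
Let $\cC$ be the class of functions $u$ on $S$ such that $u-x$ is non-decreasing in $x$ and
\begin{equation}\label{class}
x\le u\le x+K,\qquad 0\le u(x,\lambda)-u(x,\lambda+h)\le\omega(h)\quad(h\ge0).
\end{equation}
These functions are Borel, being monotone in $x$ and continuous in $\lambda$. The class contains $x$ and $g$, and it is closed under pointwise limits.

Let $\tau^0$ be the ruin time without dividends. For Borel $u\ge0$, the payoff from waiting until time $t$ and then receiving $u$ is
\[
H^u_t=I_{\{t\wedge\ot<\tau^0\}}\,e^{-q(t\wedge\ot)}\big(I_{\{t<\ot\}}u(Z_t)+I_{\{t\ge\ot\}}g(Z_{\ot})\big).
\]
We describe waiting and paying by the monotone operators
\[
P_tu(z)=\E_z(H^u_t),\qquad Mu(x,\lambda)=\sup_{0\le y\le x}\{x-y+u(y,\lambda)\}.
\]
By the Markov property, $P_{s+t}=P_sP_t$. A strategy is called $\delta$-periodic if it pays only at the times $0,\delta,2\delta,\dots$

\begin{lemma}\label{periodic}
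For $0<\delta\le1$, the operator $MP_\delta$ is a contraction of $\cC$ in the supremum distance. Its fixed point $V_\delta$ is the supremum of $J$ over the $\delta$-periodic strategies, and $V_\delta\to V$ pointwise as $\delta\to0$.
\end{lemma}

Claims, catastrophes and the switch will be called events, and $\theta_1<\theta_2<\dots$ denote their times. Between events the state follows the flow $\phi_t(x,\lambda)=(x+pt,\lambda^c_t)$. Define
\[
\kappa(z)=q+\xi+\beta+\lambda,\qquad a_t(z)=\int_0^t\kappa(\phi_sz)\,ds,
\]
\[
\cI u(z)=\lambda\int_{[0,x]}u(x-\alpha,\lambda)\,dF_U(\alpha)+\beta\int_0^\infty u(x,\lambda+y)\,dF_Y(y)+\xi g(z).
\]
If the waiting ends at the first event at the latest, the expected payoff is
\begin{equation}\label{R}
R_tu(z):=\E_z(H^u_{t\wedge\theta_1})=e^{-a_t(z)}u(\phi_tz)+\int_0^te^{-a_s(z)}\,\cI u(\phi_sz)\,ds.
\end{equation}

\begin{definition}
A Borel function $u:S\to[0,\infty)$ is excessive if $u-x$ is non-decreasing in $x$ and $u\ge R_tu$ for all $t\ge0$.
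\end{definition}

\begin{proposition}\label{exc}
$V$ belongs to $\cC$, is continuous on $S$ and is locally Lipschitz on $[0,\infty)\times(\ul,\infty)$. It is the smallest excessive function.
\end{proposition}

\noindent Dividend strategies are not needed beyond this point, except in the counterexample.

\section{HJB equation and viscosity solutions}\label{S3}

Write $Du=pu_x-d(\lambda-\ul)u_\lambda$ for the derivative along the flow. The HJB equation reads
\begin{equation}\label{HJB}
\max\{\cL u,\,1-u_x\}=0,\qquad\text{where }\ \cL u=Du-\kappa u+\cI u.
\end{equation}

\begin{definition}
A test function is a Borel function $\varphi$ on $S$ that is continuously differentiable in $S^\circ$, with $\varphi(y,\cdot)$ bounded for each $y$. Let $u$ be continuous on $S$ and locally Lipschitz in $S^\circ$. Then $u$ is a viscosity supersolution of \eqref{HJB} if $\max\{\cL\varphi(z),1-\varphi_x(z)\}\le0$ for every $z\in S^\circ$ and every test function $\varphi\le u$ with $\varphi(z)=u(z)$. It is a viscosity subsolution if this maximum is non-negative whenever $\varphi\ge u$ and $\varphi(z)=u(z)$. A viscosity solution has both properties.
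\end{definition}

\begin{theorem}\label{visc}
Under Assumption (A), $V$ is a viscosity solution of \eqref{HJB}, and $V\le u$ for every non-negative viscosity supersolution $u$.
\end{theorem}

\noindent This contains Propositions 3.1 and 3.2 of \cite{AAM25}, where $u$ is in addition uniformly continuous, non-increasing in $\lambda$ and bounded above by $x$ plus a constant. The uniform continuity of $V$ is shown in the next section.

\section{Asymptotic properties of the optimal value function}\label{S4}

Let $v=V-x$. This function is non-negative, non-decreasing in $x$ and non-increasing in $\lambda$.

\begin{proposition}\label{tails}
For every $\varepsilon>0$ there is $b>\ul$ such that, on $S$,
\[
v(x,\lambda)\le\varepsilon\ \text{ if }\lambda\ge b,\qquad v(x,\lambda)\le v(b,\lambda)+\varepsilon\ \text{ if }x\ge b.
\]
Consequently $V$ is uniformly continuous, and it satisfies Assumption (A).
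\end{proposition}

Proposition 4.1 of \cite{AAM25} asserts more, namely that $v(\cdot,\lambda)$ is constant beyond an explicit level $\overline x$. This level is $p/q$ when $\xi=0$ (as in \cite[Prop.~5.1]{AAM24}) or $g=x$. However, the proof in \cite{AAM25} leaves the non-negative term $-d(\lambda-\ul)\partial_\lambda V$ out of an upper estimate of $\cL$. During a short burst of claims it can indeed be worthwhile to hold more than $p/q$.

\begin{proposition}\label{counter}
Let $q=\beta=1$, $p=3/2$, $U_j\equiv Y_k\equiv1$, $\ul=1/d$ and $g=x$, which corresponds to the loading $\eta=3d/4-1$. If $d$ is large enough and $\xi\ge0$ is small enough, then
\[
v(2,d/3)>v(3/2,d/3)+0.01.
\]
\end{proposition}

\noindent In this example, no function with slope one on $[\overline x,\infty)$ comes within $0.005$ of $V$ uniformly. A scheme that always pays out the surplus above $\overline x$ therefore cannot converge to $V$.

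\section{Numerical scheme}\label{S5}

Given $\delta,\Delta>0$ and $n_1,m_1\in\mathbb N$, consider the finite grid
\[
\Gamma=\{(np\delta,\ \ul+m\Delta):0\le n\le n_1,\ 0\le m\le m_1\},
\]
whose upper ends are $x^*=n_1p\delta$ and $\lambda^*=\ul+m_1\Delta$. Let $\rho(x)$ be the largest surplus level of $\Gamma$ not exceeding $x$, and let $\sigma(\lambda)$ be $\lambda$ rounded up to $\ul+\Delta\mathbb N_0$. Every $w:\Gamma\to[0,\infty)$ is extended to $S$ by
\begin{equation}\label{ext}
w(x,\lambda)=\begin{cases}x-\rho(x)+w(\rho(x),\sigma(\lambda))&\text{if }\lambda\le\lambda^*,\\ x&\text{if }\lambda>\lambda^*.\end{cases}
\end{equation}
Thus the excess over the grid is paid out, and the company closes above $\lambda^*$.

Let $\widehat\kappa$ and $\widehat\cI$ be obtained from $\kappa$ and $\cI$ by replacing the claim rate $\lambda$ with $\sigma(\lambda)$, and $g(x,\lambda)$ with $g(x,\sigma(\lambda))$. Let $\widehat R_t$ be the right-hand side of \eqref{R} formed with $\widehat\kappa$ and $\widehat\cI$. The three actions of \cite[Sec.~5]{AAM25} are to wait until time $\delta$ or the next event, to pay $p\delta$, and to close. At $(x,\lambda)\in\Gamma$ they give
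\[
\cT_0w=\widehat R_\delta w\ \ (\text{if }x<x^*),\qquad
\cT_1w=w(x-p\delta,\lambda)+p\delta\ \ (\text{if }x>0),\qquad
\cT_Fw=x.
\]
Let $\cT w$ be the largest of the available values.

\begin{theorem}\label{grid}
Under Assumption (A), the following hold.

(a) $\cT$ has a unique fixed point $\widehat V$. It is the increasing limit of the iterates $\cT^lx$, and $x\le\widehat V\le V$ on $S$.

(b) $\sup_S(V-\widehat V)\to0$ as $\delta\to0$, $\Delta/\delta\to0$, $x^*\to\infty$ and $\lambda^*\to\infty$.

\noindent In particular, for every $\varepsilon>0$ there is a finite grid with $0\le V-\widehat V\le\varepsilon$ on $S$.
\end{theorem}

\begin{remark}\label{variants}\rm
The description of the scheme in \cite{AAM25} admits some variants, and these converge as well.

(i) The theorem is unchanged if the claim rate within a step is not rounded.

(ii) If $n_1$ or $m_1$ is infinite and $\widehat V$ is defined as $\lim_l\cT^lx$, the bounds in (a) and the convergence in (b) remain valid.

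(iii) If the intensity is capped, that is, $w(x,\lambda)=w(x,\lambda^*)$ for $\lambda>\lambda^*$ in \eqref{ext}, there is again a unique fixed point $\widehat V^{c}$, and $\sup_S|V-\widehat V^{c}|\to0$ in the limit (b). The inequality $\widehat V^{c}\le V$ cannot hold on all of $S$, because $\widehat V^{c}(0,\lambda^*)>0$ while $V(0,\lambda)\to0$ as $\lambda\to\infty$.
\end{remark}

\section{The risk model with a tipping point}\label{S6}

Let the tipping point be Erlang$(k,\xi)$, with observable phases. State $m$ means that $m$ phases remain. Each state has its own parameters, with baseline intensities $\ul_m\ge\ul_{m-1}$. As in \cite[Sec.~6]{AAM25}, $V^0$ is the value function without switching, and $V^m$ is that of the auxiliary problem with $g=V^{m-1}$. In practice one computes $\widehat V^0,\dots,\widehat V^k$ in turn, using $\widehat V^{m-1}$ as exit value in State $m$.

\begin{corollary}\label{erlang}
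Theorems \ref{visc} and \ref{grid} apply to each of $V^0,\dots,V^k$. Let $e_i$ be the uniform error of the scheme in State $i$ when the exact exit value is used. Then
\[
0\le V^m-\widehat V^m\le e_0+\dots+e_m.
\]
Hence $\widehat V^m\to V^m$ uniformly if all grids are refined as in Theorem \ref{grid}(b).
\end{corollary}

\section{Conclusion}\label{S7}

The viscosity characterization and the convergence of the scheme both follow from the fact that $V$ is the smallest excessive function, and this fact is obtained by postponing dividends. The argument does not need a surplus level above which paying is always optimal. We have shown that the level proposed in \cite{AAM24,AAM25} is not always one, and we leave open whether a larger finite level always is. Our example has extreme parameters and says nothing against the numerical illustrations in those papers.

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{S2}}

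\textit{Proof of Lemma \ref{periodic}:} \textit{Step 1: contraction.} Let $u\in\cC$ and $\zeta=\delta\wedge\ot$. The function $P_\delta u$ is non-negative and non-decreasing in $x$. Since $p\le qK$ and $e^{-q\zeta}(1+q\zeta)\le1$,
\[
P_\delta u\le\E\big(e^{-q\zeta}(x+p\zeta+K)\big)\le x+K.
\]
Realize the process started at $(x,\lambda+h)$ by adding, to the one started at $(x,\lambda)$, an independent Poisson stream of claims with rate $he^{-dt}$. Let $\Sigma$ be the total size of the extra claims up to time $\zeta$. Let $H$ and $H'$ be the payoffs $H^u_\delta$ of the original and the new process. Then
\[
0\le e^{q\zeta}(H-H')\le\omega(h)+\Sigma+(p+K)I_{\{\Sigma>0\}}.
\]
The lower bound is the monotonicity of $u$ and $g$. If $\Sigma=0$, the upper bound follows from \eqref{class}. If $\Sigma>0$ and both processes survive, the difference is at most $X_\zeta+K-(X_\zeta-\Sigma)$. If only the original one survives, its surplus was below $\Sigma$ when the other was ruined, so $X_\zeta+K\le\Sigma+p+K$.

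Given $\ot$, the expected number of extra claims is at most $h\zeta$. The upper bound therefore has conditional mean at most
\[
\omega(h)+h\zeta\,(\E(U_1)+p+K)\le(1+q\zeta)\,\omega(h),
\]
and so $0\le P_\delta u(x,\lambda)-P_\delta u(x,\lambda+h)\le\omega(h)$. The operator $M$ preserves this estimate and the bound $x+K$, and $MP_\delta u-x$ is non-negative and non-decreasing in $x$. Thus $MP_\delta$ maps the complete space $\cC$ into itself. Its Lipschitz constant is at most $e^{-q\delta}$.

\textit{Step 2: periodic strategies.} Let $L$ be $\delta$-periodic. Let $G_n$ be the discounted payoff from following $L$ before time $n\delta$ and then receiving $V_\delta$ at the current state, unless ruin or the switch has already occurred. Then $G_0=V_\delta(z)$. Also $\E(G_n)\to J(L;z)$, because the last payment is worth at most $e^{-qn\delta}(x+pn\delta+K)$. If the company is still running at time $n\delta$ in state $(y,\mu)$ and pays $\ell$, the conditional mean of $G_{n+1}-G_n$ is
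\[
e^{-qn\delta}\big(\ell+P_\delta V_\delta(y-\ell,\mu)-V_\delta(y,\mu)\big)\le0.
\]
Otherwise $G_{n+1}=G_n$. Hence $J(L;z)\le V_\delta(z)$.

As $P_\delta V_\delta$ is non-decreasing in $x$, the supremum in $MP_\delta V_\delta(y,\mu)$ may be restricted to payments $\ell=ry$ with rational $r\in[0,1]$. Choosing the first $r$ in a fixed enumeration for which the bracket exceeds $-\varepsilon$ gives a Borel rule. Its value is at least $V_\delta(z)-\varepsilon/(1-e^{-q\delta})$.

\textit{Step 3: postponing.} Let $L$ be any admissible strategy, and put $t_\delta=\delta\lceil t/\delta\rceil$. Define $L^\delta$ by making each payment $dL_t$ at time $t_\delta$ if $t_\delta<\tau^L$, and cancelling it otherwise. Before $\tau^L$, the surplus under $L^\delta$ is at least $X^L$. So $L^\delta$ is admissible and is not ruined earlier than $L$. Since $g$ is non-decreasing in $x$,
\[
V_\delta(z)\ge\E_z\Big(\int_{[0,\tau^L\wedge\ot)}I_{\{t_\delta<\tau^L\wedge\ot\}}e^{-qt_\delta}dL_t+I_{\{\ot<\tau^L\}}e^{-q\ot}g(X^L_{\ot},\lambda_{\ot})\Big).
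\]
Fatou's lemma gives $\liminf_{\delta\to0}V_\delta(z)\ge J(L;z)$. Together with $V_\delta\le V$, this proves $V_\delta\to V$.\qed

\noindent\textit{Proof of Proposition \ref{exc}:} By Lemma \ref{periodic}, $V\in\cC$. From $V_\delta\ge P_\delta V_\delta$ with $\delta=t/n$ we get $V_\delta\ge P_tV_\delta$, and Fatou's lemma yields $V\ge P_tV$. Keeping only the paths without events and using monotonicity, we find
\begin{equation}\label{sandwich}
V(z)\le V(\phi_tz)\le e^{\kappa(z)t}\,V(z).
\end{equation}
Both $V(x+pt,\lambda)$ and $V(x,\lambda^c_t)$ lie between $V(z)$ and $V(\phi_tz)$. Hence $V$ is locally Lipschitz in $x$, and also in $\lambda$ away from $\ul$. By \eqref{class} it is continuous on $S$. It follows that $H^V$ is a right-continuous supermartingale, and optional stopping at $t\wedge\theta_1$ gives $V\ge R_tV$. So $V$ is excessive.

Now let $u$ be excessive. By the strong Markov property at $\theta_n$, the sequence $\E_z(H^u_{t\wedge\theta_n})$ is non-increasing, and its first term is $R_tu(z)\le u(z)$. Since $\theta_n\to\infty$, Fatou's lemma gives $P_tu\le u$. Moreover $Mu=u$ and $u\ge x$. By induction $u\ge(MP_\delta)^nx$ for all $n$. Thus $u\ge V_\delta$, and $u\ge V$.\qed

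\subsection{Proofs of Section \ref{S3}}

We will use the following instance of Fatou's lemma twice.

\medskip\noindent(F) \textit{Let $u_j,u\ge0$ be Borel, with $\liminf u_j(z_j)\ge u(z)$ whenever $z_j\to z$ in $S$. Then $\liminf\cI u_j(z_j)\ge\cI u(z)$ whenever $z_j\to z=(x,\lambda)$ and $x$ is not an atom of $F_U$.}

\medskip\noindent Along a flow line $s\mapsto\phi_sz$, the last condition excludes only countably many $s$.

\medskip\noindent\textit{Proof of Theorem \ref{visc}:} \textit{Step 1: $V$ is a supersolution.} The monotonicity of $V$ and $g$ gives $\cI V(\phi_sz)\ge(\lambda^c_s/\lambda)\,\cI V(z)$. Inserting this in $V\ge R_tV$, we obtain for every $z\in S$
\begin{equation}\label{dini}
\limsup_{t\downarrow0}\frac{V(\phi_tz)-V(z)}{t}\le\kappa(z)V(z)-\cI V(z).
\end{equation}
Let $\varphi\le V$ be a test function with $\varphi(z)=V(z)$. Then $D\varphi(z)$ is at most the left-hand side of \eqref{dini}, and $\cI\varphi\le\cI V$. So $\cL\varphi(z)\le0$. Also $\varphi(z)-\varphi(x-h,\lambda)\ge V(z)-V(x-h,\lambda)\ge h$, whence $\varphi_x(z)\ge1$.

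\textit{Step 2: a non-negative supersolution $u$ is excessive.} Suppose that $u$ is differentiable at $z\in S^\circ$. Then there is a $C^1$ function $\varphi$ with $\varphi\le u$ near $z$ and $\varphi(z)=u(z)$, see \cite[Sec.~10.1.2]{Evans}; necessarily $\nabla\varphi(z)=\nabla u(z)$. Take bounded smooth functions $u_j$ with $-1\le u_j\le u$ and $u_j\to u$ pointwise on $S$. Take smooth cut-offs $0\le\chi_j\le1$ that equal one near $z$ and whose supports shrink to $z$. For large $j$, the test function $\chi_j\varphi+(1-\chi_j)u_j$ touches $u$ from below at $z$, and these functions converge pointwise to $u$. The supersolution inequality and Fatou's lemma give
\[
\cL u(z)\le0,\qquad u_x(z)\ge1.
\]
By Rademacher's theorem this holds almost everywhere. In particular, $u-x$ is non-decreasing in $x$.

The maps $\phi_s$ are affine and invertible. By Fubini's theorem, for almost every $z\in S^\circ$ the locally Lipschitz function $s\mapsto e^{-a_s(z)}u(\phi_sz)$ has derivative at most $-e^{-a_s(z)}\cI u(\phi_sz)$ for almost every $s$. Integration gives $u(z)\ge R_tu(z)$ for these $z$. They are dense in $S$, so the inequality extends to all $z$ by continuity and (F). Proposition \ref{exc} now shows that $u\ge V$.

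\textit{Step 3: $V$ is a subsolution.} Otherwise there are $z_0\in S^\circ$ and a test function $\psi\ge V$ with $\psi(z_0)=V(z_0)$, $\cL\psi(z_0)<0$ and $\psi_x(z_0)>1$. Put $\psi^\varepsilon(z)=\psi(z)+|z-z_0|^2-\varepsilon$. We have $\cI V\le\cI\psi$ and $V(z_0)>0$. Also $\cI V$ is upper semicontinuous, because $V$ is continuous and $0\le V\le x+K$. Hence there are a closed ball $B\subset S^\circ$, with centre $z_0$ and radius $r$, and $\varepsilon\in(0,r^2)$ such that
\begin{equation}\label{strict}
D\psi^\varepsilon-\kappa\psi^\varepsilon+\cI V<0,\qquad\psi^\varepsilon_x>1,\qquad\psi^\varepsilon>0\qquad\text{on }B.
\end{equation}
Let $u=\min\{V,\psi^\varepsilon\}$ on $B$ and $u=V$ elsewhere. Since $u=V$ near $\partial B$, the function $u$ is non-negative, continuous, and locally Lipschitz in $S^\circ$.

Let a test function $\varphi$ touch $u$ from below at $z$. If $u(z)=V(z)$, it also touches $V$ from below, and Step 1 applies. If not, it has the same value and gradient as $\psi^\varepsilon$ at $z\in B$, and $\cI\varphi\le\cI V$, so \eqref{strict} applies. Thus $u$ is a supersolution with $u(z_0)<V(z_0)$, contrary to Step 2.\qed

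\subsection{Proofs of Section \ref{S4}}

\textit{Proof of Proposition \ref{tails}:} Let $u=x+\varepsilon+c\lambda^{-\nu}$ with $\nu=q/(2d)$ and $c>0$. A claim $U$ lowers $u$ by at least $U\wedge\varepsilon$, whether or not it causes ruin, and a catastrophe does not raise $u$. Since $Du\le p+\frac q2c\lambda^{-\nu}$,
\[
\cL u\le p+\xi K-\tfrac q2\,c\lambda^{-\nu}-\lambda\,\E(U_1\wedge\varepsilon).
\]
For large $\lambda$, the last term makes the right-hand side negative. For the remaining $\lambda$, a large $c$ does so. Then $u$ is a supersolution, and Theorem \ref{visc} gives $v\le\varepsilon+c\lambda^{-\nu}$. As $\varepsilon$ is arbitrary, $\sup_xv(x,\lambda)\to0$ when $\lambda\to\infty$.

The functions $v(x,\cdot)$ are uniformly bounded, increase with $x$ and share the modulus $\omega$. So they converge as $x\to\infty$, uniformly on compact intervals. By the decay just proved, the convergence is uniform on $[\ul,\infty)$. This gives $b$. Finally, $v$ is the uniform limit as $b\to\infty$ of the uniformly continuous functions $v(x\wedge b,\lambda\wedge b)$.\qed

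\noindent\textit{Proof of Proposition \ref{counter}:} Here $J(L;z)=\E_z\int_{[0,\tau^L)}e^{-(1+\xi)t}(dL_t+\xi X^L_tdt)$, and $L_t,X^L_t\le x+pt$ before ruin. So $V(z)$ is continuous at $\xi=0$, and we may assume $\xi=0$.

Start at $\lambda=d/3$, put $h=d^{-1/2}$ and let $d\to\infty$. Let $A$ be the event that no catastrophe occurs in $[0,h]$; its probability tends to one. Given $A$, the claims in $[0,h]$ form a Poisson process whose total mass tends to $1/3$. For fixed $T$, the expected number of claims in $(h,T]$ is at most $2T/d+e^{-dh}/3$, which tends to zero. Let $N$ be Poisson with mean $1/3$, and put $\pi_i=\mathbb P(N\ge i)$.

From $x=2$, pay nothing before time $h$, and then pay out the surplus and all later premiums. The value of this strategy tends to $\E\big((2-N+\frac32)I_{\{N\le2\}}\big)$. Hence
\begin{equation}\label{low}
v(2,d/3)\ge\tfrac32-\pi_1-\pi_2-\tfrac32\pi_3-o(1).
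\end{equation}

Now let $x=3/2$, and take any admissible $L$, with ruin time $\tau$. Integration by parts and $X^L\ge0$ give $\int_{[0,\tau)}e^{-t}dX^L_t\ge-x$. Therefore
\[
\int_{[0,\tau)}e^{-t}dL_t\le x+\tfrac32-Q,\qquad Q=\tfrac32e^{-\tau}+\sum_{\tau_j<\tau}e^{-\tau_j}.
\]
For large $d$ we have $x+ph<2$, so the company cannot survive two claims in $[0,h]$. On $\{\tau_1\le h\}$ it follows that
\[
e^hQ\ge\tfrac32\ \text{ if }\tau\le\tau_1,\qquad e^hQ\ge1+\tfrac32I_{\{\tau_2\le h\}}\ \text{ if }\tau>\tau_1.
\]
Which case occurs is known at time $\tau_1$. Given $A$ and the history up to $\tau_1$, the probability $\pi$ of $\{\tau_2\le h\}$ is at most $1-e^{-1/3}+o(1)<1/3$. So in both cases the conditional mean of $e^hQ$ is at least $1+\frac32\pi$. Thus $\E(Q)\ge\pi_1+\frac32\pi_2-o(1)$ uniformly in $L$, and
\begin{equation}\label{up}
v(3/2,d/3)\le\tfrac32-\pi_1-\tfrac32\pi_2+o(1).
\end{equation}
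Since $\pi_2>0.0446$ and $\pi_3<0.0049$, the difference between \eqref{low} and \eqref{up} is $\frac12\pi_2-\frac32\pi_3-o(1)>0.01$ for large $d$.\qed

\subsection{Proofs of Sections \ref{S5} and \ref{S6}}

\textit{Proof of Theorem \ref{grid}:} (a) We have $\int_{[0,x]}V(x-\alpha,\lambda)dF_U(\alpha)\le V(x,\lambda)$, and $g$ is non-increasing in $\lambda$. Hence $\kappa V-\cI V\le\widehat\kappa V-\widehat\cI V$. By \eqref{sandwich} and \eqref{dini}, the function $s\mapsto V(\phi_sz)$ is locally Lipschitz, with derivative at most $(\widehat\kappa V-\widehat\cI V)(\phi_sz)$ almost everywhere. Integrating, we get $\widehat R_\delta V\le V$.

If $w\le V$ on $\Gamma$, then $w\le V$ on $S$ by \eqref{ext} and $V\in\cC$, and so $\cT w\le V$ on $\Gamma$. Since $\cT$ is monotone and $\cT x\ge x$, the iterates $\cT^lx$ increase to a fixed point $\widehat V$ with $x\le\widehat V\le V$.

Suppose that $w$ and $w'$ are fixed points with $c=\max_\Gamma(w-w')>0$. Take a maximizer $z$ with the smallest surplus, and an action $i$ with $w(z)=\cT_iw(z)$. Then $c\le\cT_iw(z)-\cT_iw'(z)$. But this difference is zero for $i=F$, less than $c$ for $i=1$ by the choice of $z$, and less than $c$ for $i=0$ because of discounting. So the fixed point is unique.

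(b) Take a sequence of grids as in the statement, with steps $\delta_j,\Delta_j$ and fixed points $W_j$. Define
\[
u(z)=\liminf_{j\to\infty,\ z'\to z}W_j(z').
\]
This function is lower semicontinuous, and $x\le u\le V$. We claim that it is excessive. From $W_j\ge\cT_1W_j$ and \eqref{ext}, each $W_j-x$ is non-decreasing in $x$. The same then holds for $u-x$.

Fix $z\in S$ and $t>0$. Along a subsequence, choose $z_j\to z$ with $W_j(z_j)\to u(z)$. By \eqref{ext} we may assume that the $z_j$ are grid points. Let $\gamma_j$ be the path that starts at $z_j$, follows the flow, and has its intensity rounded up at each multiple of $\delta_j$. The flow does not increase distances, so
\[
|\gamma_j(s)-\phi_sz|\le|z_j-z|+s\Delta_j/\delta_j\to0
\]
uniformly for bounded $s$. Put $t_j=\delta_j\lceil t/\delta_j\rceil$. For large $j$, the points $\gamma_j(0),\gamma_j(\delta_j),\dots,\gamma_j(t_j)$ are grid points at which $\cT_0$ is available. Applying $W_j\ge\cT_0W_j$ at these points in turn gives
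\[
W_j(z_j)\ge e^{-\widehat a_j(t_j)}\,W_j(\gamma_j(t_j))+\int_0^{t_j}e^{-\widehat a_j(s)}\,\widehat\cI W_j(\gamma_j(s))\,ds,
\]
where $\widehat a_j(s)=\int_0^s\widehat\kappa(\gamma_j(r))\,dr\to a_s(z)$. Statement (F) remains true with $\widehat\cI$ on its left-hand side, since $\Delta_j\to0$ and $g$ is continuous. Fatou's lemma therefore gives $u(z)\ge R_tu(z)$, which proves the claim.

By Proposition \ref{exc}, $u\ge V$. As $W_j\le V$ and $V$ is continuous, this means that $W_j\to V$ uniformly on compact sets. Finally, take $\varepsilon$ and $b$ as in Proposition \ref{tails}. For $\lambda\ge b$ we have $V-W_j\le v\le\varepsilon$. For $x\ge b$, the monotonicity of $W_j-x$ gives $(V-W_j)(x,\lambda)\le(V-W_j)(b,\lambda)+\varepsilon$. Hence $\limsup_j\sup_S(V-W_j)\le\varepsilon$.\qed

\noindent\textit{Proof of Remark \ref{variants}:} For (i) the proof above is unchanged. It also covers (ii), since finiteness of the grid was used only for uniqueness.

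For (iii), let $\varepsilon^*=\sup_xv(x,\lambda^*)$ and $c=\beta\varepsilon^*/q$. If $w\le V+c$ on $\Gamma$, its capped extension is at most $V+c+\varepsilon^*I_{\{\lambda>\lambda^*\}}$. Within a step, the region $\lambda>\lambda^*$ is reached only through a catastrophe. With $\iota=\int_0^\delta\exp\big(-\int_0^s\widehat\kappa(\phi_rz)dr\big)ds$, we get at a grid point $z$
\[
\cT_0w\le V+c(1-q\iota)+\beta\varepsilon^*\iota=V+c.
\]
So the iterates started at $x$ stay below $V+c$ on $\Gamma$, and they dominate the iterates of Theorem \ref{grid}. Their limit $\widehat V^c$ is the unique fixed point, by the same argument as before. It satisfies $\widehat V\le\widehat V^{c}\le V+(1+\beta/q)\varepsilon^*$ on $S$, and $\varepsilon^*\to0$ by Proposition \ref{tails}.\qed

\noindent\textit{Proof of Corollary \ref{erlang}:} By Proposition \ref{tails} and induction, each $V^{m-1}$ satisfies Assumption (A) on the state space of State $m$. This gives the first assertion.

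Let $g=V^{m-1}$, and let $g'\ge0$ be Borel with $g-e\le g'\le g$ for a constant $e\ge0$. The operator $\cT_0$ is monotone in the pair $(w,g)$, and it increases by at most $e$ when both are increased by $e$. By induction, the iterates of the scheme with exit value $g'$ lie below those with exit value $g$, and at most $e$ below them. The same holds for their limits. Taking $g'=\widehat V^{m-1}$ and $e=e_0+\dots+e_{m-1}$ completes the induction on $m$.\qed

\end{document}
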